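\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathcal{D}}
\newcommand{\BEF}{H_b}
\newcommand{\g}{\mathsf{g}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PB}{\bar{P}_B}
\newcommand{\MLthr}{\epsilon_{\mathsf{ML}}^{*}}
\newcommand{\ri}{r_{\mathsf{i}}}
\newcommand{\ro}{r_{\mathsf{o}}}

\begin{document}

\title{A Short Proof of a Lower Bound on the Error Exponent
of Linear Block Codes over the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the lower bound of Paolini and
Liva on the maximum likelihood (ML) decoding error exponent of linear block
code ensembles over the memoryless erasure channel. The exponent is read off
from a random thinning of the erasure pattern and a change of the erasure
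probability. The proof contains no binomial coefficients and no exchange of
limits. It gives an explicit bound at every block length, and it only needs
the weight spectral shape to bound the average multiplicities of the nonzero
weights from above, up to a common subexponential factor. This is weaker
than the original hypothesis of uniform convergence. When the shape also has
a negative upper limit at zero, the accompanying bound on the ML decoding
threshold follows with no continuity assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, a short proof is presented for a theorem of Paolini and Liva
\cite[Th.~1]{PL19}. The theorem bounds from below the maximum likelihood
(ML) decoding error exponent of a linear code ensemble over the erasure
channel in terms of its weight spectral shape, assuming that the normalized
logarithm of the average weight enumerator (AWE) converges uniformly to that
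shape. Erasure decoding had been studied through the weight spectrum in
\cite{DF94}, and spectrum-based exponents for more general channels were
obtained in \cite{SF99,MB01}. The closest predecessor of \cite{PL19} is
\cite{BM04}, which treats expurgated low-density parity-check (LDPC)
ensembles by a similar method.

The proof in \cite{PL19}, which is the only one we know of for the general
statement, starts from the finite-length union bound of \cite{Di02,LPC13}
(see \cite[Lemma~1]{PDBE25} for a recent derivation in the binary case). Its
three binomial coefficients are estimated by entropies, two from above and
one from below, and the summation indices are relaxed to real variables.
Three sequences of functions are then shown to converge uniformly, so that a
limit can be exchanged with an infimum. The bound on the decoding threshold
\cite[Th.~2]{PL19} needs a further lemma, most of whose proof is a
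continuity argument.

None of these steps is needed here. We examine the patterns of $\delta n$
erasures on the channel whose erasure probability is $\delta$. Thinning the
erased set at random bounds the probability that it covers a given codeword,
directly in the form that appears in the exponent. Returning to the actual
channel then contributes the divergence term, with equality. The outcome is
an inequality at each block length, under a one-sided condition on the AWE,
and the theorem follows by taking logarithms.

Splitting the error event by the number of erasures, and truncating the
union bound at one, are ideas taken from the earlier work
\cite{Di02,LPC13,PL19}. The change of measure is a basic device of the
method of types \cite{CK11}, and thinning is a standard coupling of random
sets. The contribution of this paper is the proof obtained by combining
them. The exponent and the threshold bound are those of \cite{PL19}.

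\section{Preliminaries}\label{sec:prel}

Let $\mathsf C$ be a random code from an ensemble $\mathcal C(n,r,q)$ of
linear codes over $\mathbb F_q$, with length $n$ and design rate
$r\in(0,1)$. Let $\mathcal A_w$ be its expected number of codewords of
Hamming weight $w$. A uniformly chosen codeword is sent over the memoryless
$q$-ary erasure channel with erasure probability $\epsilon$. We write
$\PB(\epsilon)$ for the ensemble average of the ML block error probability.
The threshold $\MLthr$ is the supremum of those $\epsilon\in(0,1)$ for which
$\PB(\epsilon)\to0$ as $n\to\infty$.

Let $S\subseteq\{1,\dots,n\}$ be the set of erased positions. The symbol
$\PP_u$ denotes probability when each position belongs to $S$ with
probability $u$, independently of the other positions and of $\mathsf C$.
Let $U$ be the event that $S$ contains the support of a nonzero codeword.
Outside $U$, just one codeword agrees with the channel output. On $U$, at
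least two do, and they are equally likely. Hence, however ties are handled,
\begin{equation}\label{eq:U}
\tfrac12\,\PP_\epsilon(U)\le\PB(\epsilon)\le\PP_\epsilon(U).
\end{equation}

Logarithms are binary. We use the entropy
$\BEF(u)=-u\log u-(1-u)\log(1-u)$ and the divergence
$\KL(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$, with the usual
conventions at $0$ and $1$, and we set $0^0=1$ and $2^{-\infty}=0$. For any
function $G:(0,1]\to\mathbb R\cup\{-\infty\}$ we define, as in \cite{PL19},
\begin{align}
\g(\delta)&=\inf_{\omega\in(0,\delta]}
\Big[\BEF(\omega)-\delta\BEF\Big(\frac\omega\delta\Big)-G(\omega)\Big]
\label{eq:g}\\
E_G(\epsilon)&=\inf_{\delta\in(0,1]}
\big[\KL(\delta,\epsilon)+\g^+(\delta)\big]\label{eq:E}
\end{align}
where $\g^+(\delta)=\max\{0,\g(\delta)\}$. In \cite{PL19}, $G$ is the weight
spectral shape
$\lim_{n\to\infty}\frac1n\log\mathcal A_{\lfloor\omega n\rfloor}$.

\section{Main Results}\label{sec:main}

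Theorem~\ref{thm:exp} below contains the error exponent bound
\cite[Th.~1]{PL19}. The threshold bound \cite[Th.~2]{PL19} is then deduced
from it in Theorem~\ref{thm:thr}.

\begin{thm}\label{thm:exp}
Let $0<\epsilon\le1$. If $K\ge1$ and $G$ satisfy
\begin{equation}\label{eq:hyp}
\mathcal A_w\le K\,2^{nG(w/n)},\qquad w=1,\dots,n,
\end{equation}
then
\begin{equation}\label{eq:finite}
\PB(\epsilon)\le Kn^2\,2^{-nE_G(\epsilon)}.
\end{equation}
Consequently, if \eqref{eq:hyp} holds for all large $n$ with a fixed $G$ and
with $K=2^{o(n)}$, then
\begin{equation}\label{eq:asym}
\liminf_{n\to\infty}-\frac1n\log\PB(\epsilon)\ge E_G(\epsilon).
\end{equation}
This is the case, in particular, if
$\frac1n\log\mathcal A_{\lfloor\omega n\rfloor}$ converges to $G(\omega)$
uniformly on $(0,1]$.\footnote{In \cite{PL19} the left-hand side of
\eqref{eq:asym} is written as a limit. The two statements agree whenever
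that limit exists, which we do not need to assume.}
\end{thm}

\begin{IEEEproof}
Fix $e\in\{1,\dots,n\}$, and let $\delta=e/n$ and $U_e=U\cap\{|S|=e\}$. We
bound the probability of $U_e$ first under $\PP_\delta$ and then under
$\PP_\epsilon$.

\subsubsection{Thinning the erased set}
Let $T$ be a fixed set of $w=\omega n$ positions, with $1\le w\le e$. Draw
$S$ according to $\PP_\delta$, and form $S'$ by keeping each element of $S$
independently with probability $\omega/\delta=w/e$. Each position then lies
in $S'$ independently with probability $\omega$, so $S'=T$ has probability
\[
\omega^w(1-\omega)^{n-w}=2^{-n\BEF(\omega)}.
\]
Given any value of $S$ with $T\subseteq S$ and $|S|=e$, the same event has
conditional probability
\[
(w/e)^w(1-w/e)^{e-w}=2^{-n\delta\BEF(\omega/\delta)}.
\]
By the law of total probability,
\begin{equation}\label{eq:thin}
\PP_\delta(T\subseteq S,\ |S|=e)\le
2^{-n[\BEF(\omega)-\delta\BEF(\omega/\delta)]}.
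\end{equation}
Apply the union bound over the supports $T$ of the nonzero codewords, and
average over the code. By \eqref{eq:thin}, \eqref{eq:hyp} and \eqref{eq:g},
each weight $w\le e$ contributes at most $K2^{-n\g(\delta)}$, and larger
weights contribute nothing. Since a probability is also at most one,
\begin{equation}\label{eq:union}
\PP_\delta(U_e)\le\min\{1,Kn\,2^{-n\g(\delta)}\}
\le Kn\,2^{-n\g^+(\delta)}.
\end{equation}

\subsubsection{Changing the erasure probability}
For every set of size $e$, the ratio of its probabilities under
$\PP_\epsilon$ and under $\PP_\delta$ is
\[
\frac{\epsilon^e(1-\epsilon)^{n-e}}{\delta^e(1-\delta)^{n-e}}
=2^{-n\KL(\delta,\epsilon)}.
\]
Hence, by \eqref{eq:union} and \eqref{eq:E},
\[
\PP_\epsilon(U_e)=2^{-n\KL(\delta,\epsilon)}\,\PP_\delta(U_e)
\le Kn\,2^{-nE_G(\epsilon)}.
\]
As $U=U_1\cup\dots\cup U_n$, summing over $e$ and using \eqref{eq:U} gives
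\eqref{eq:finite}. Taking logarithms gives \eqref{eq:asym}.

Finally, uniform convergence means that
$\eta_n=\sup_\omega|\frac1n\log\mathcal A_{\lfloor\omega n\rfloor}-G(\omega)|$
tends to zero. Setting $\omega=w/n$ yields \eqref{eq:hyp} with
$K=2^{n\eta_n}$.
\end{IEEEproof}

\begin{remark}
Inequality \eqref{eq:thin} is not new in itself. It is equivalent to the
usual entropy upper bound on $\binom{n-w}{e-w}$, after a regrouping of
entropies. Thinning replaces both the estimate and the regrouping, and it
explains why the two entropies in \eqref{eq:g} appear.
\end{remark}

\begin{remark}
It matters that \eqref{eq:hyp} leaves out $w=0$. Since $\mathcal A_0=1$,
uniform convergence on all of $(0,1]$ gives $|G(\omega)|\le\eta_n$ for
$\omega<1/n$, so that $G(\omega)\to0$ as $\omega\to0^+$. For such shapes
$E_G$ vanishes identically \cite[Remark~2]{PL19}. In the cases of interest,
the hypothesis of \cite{PL19} must therefore be read with the zero codeword
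excluded, for example with the supremum in $\eta_n$ restricted to
$\omega\ge1/n$. Theorem~\ref{thm:exp} covers both readings, because its
proof uses only the points $\omega=w/n$ with $w\ge1$.
\end{remark}

The threshold bound requires only one more observation, namely that $\g$ is
monotone. The continuity of $G$, assumed in \cite{PL19}, plays no role.

\begin{thm}\label{thm:thr}
Let \eqref{eq:hyp} hold for all large $n$, with $K=2^{o(n)}$ and a fixed $G$
such that $\limsup_{\omega\to0^+}G(\omega)<0$. Set
$\delta^*=\sup\{\delta\in(0,1-r]:\g^+(\delta)>0\}$.
\begin{enumerate}
\item We have $\delta^*>0$ and $E_G(\epsilon)>0$ for all
$\epsilon\in(0,\delta^*)$. Hence $\MLthr\ge\delta^*$.
\item If $\dim\mathsf C\ge rn-o(n)$ with probability bounded away from zero,
then $E_G(\epsilon)=0$ for all
$\epsilon\in[\delta^*,1]$.\footnote{This condition spells out what is
required of the design rate. A link of this kind between $r$ and the code
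dimension is implicit in \cite[Remark~1]{PL19}. The condition always holds
for codes defined by $(1-r)n$ parity checks.}
\end{enumerate}
\end{thm}

\begin{IEEEproof}
1) The function $\delta\BEF(\omega/\delta)$ increases with
$\delta\in[\omega,1]$, its derivative being
$\log\frac{\delta}{\delta-\omega}$. Thus $\g$ is non-increasing. Moreover,
$\delta\BEF(\omega/\delta)\le\BEF(\omega)$, so
$\g(\delta)\ge-\sup_{\omega\in(0,\delta]}G(\omega)$. This is positive for
small $\delta$, and therefore $\delta^*>0$. For $0<\epsilon<a\le1$,
splitting the infimum in \eqref{eq:E} at $\delta=a$ gives
\begin{equation}\label{eq:split}
E_G(\epsilon)\ge\min\{\g^+(a),\KL(a,\epsilon)\}.
\end{equation}
If $\epsilon<\delta^*$, there is an $a>\epsilon$ with $\g^+(a)>0$. Then
$E_G(\epsilon)>0$, and $\PB(\epsilon)\to0$ by Theorem~\ref{thm:exp}.

2) Suppose that $\g^+(a)>0$ for some $a>1-r$, and take
$\epsilon\in(1-r,a)$. By \eqref{eq:split} and Theorem~\ref{thm:exp},
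$\PB(\epsilon)\to0$. On the other hand, $(n-|S|)/n$ tends in probability to
$1-\epsilon<r$, so $n-|S|<\dim\mathsf C$ with probability bounded away from
zero. In that event some nonzero codeword vanishes outside $S$, so $U$
occurs. This contradicts \eqref{eq:U}. Together with the definition of
$\delta^*$, it follows that $\g^+=0$ on $(\delta^*,1]$. For
$\epsilon\in[\delta^*,1)$, letting $\delta\to\epsilon^+$ in \eqref{eq:E}
gives $E_G(\epsilon)=0$. For $\epsilon=1$, take $\delta=1$.
\end{IEEEproof}

\section{Results for Specific Ensembles}\label{sec:examples}

The proofs above are complete as they stand. In this section we check that
\eqref{eq:hyp} holds for the two ensembles considered in \cite{PL19}, so
that neither application is lost. Here we use the standard bound
$\binom mk\le2^{m\BEF(k/m)}$.

\subsection{Linear Random Parity-Check Codes}

Let the parity-check matrix be uniformly distributed on
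$\mathbb F_q^{(1-r)n\times n}$. Then
$\mathcal A_w=\binom nw(q-1)^wq^{-(1-r)n}$ for $w\ge1$, so \eqref{eq:hyp}
holds with $K=1$ and
\[
G(\omega)=\BEF(\omega)+\omega\log(q-1)-(1-r)\log q.
\]
The maximum of $\BEF(x)+x\log(q-1)$ over $x\in(0,1]$ is $\log q$. Hence
$\g(\delta)=(1-r-\delta)\log q$ and $\delta^*=1-r$, in agreement with
\cite[Th.~3]{PL19}.

\subsection{Fixed-Rate Raptor Codes with Linear Random Precoders}

In the binary ensemble of \cite{LPLB16}, the outer code is a linear random
parity-check code of length $h=\ri n$ and design rate $\ro$, and
$r=\ri\ro$. Each of the $n$ output bits is, independently, the sum of $j$
distinct, uniformly chosen bits of the outer codeword. The degree
$j\in\{1,\dots,d\}$ has a fixed distribution $\Omega_j$. Let
$\rho(\lambda)=\frac12\sum_j\Omega_j[1-(1-2\lambda)^j]$ and, for
$\omega\in[0,1]$, let\footnote{This is the weight spectral shape of
\cite{LPLB16}. In the expression printed in \cite{PL19}, the last term has
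the opposite sign and lacks the factor $\ri$. The equations in
\cite[Th.~4]{PL19} correspond to the form given here.}
\begin{align*}
G(\omega)={}&\BEF(\omega)-\ri(1-\ro)
+\sup_{\lambda\in(0,1)}\big[\ri\BEF(\lambda)\\
&+\omega\log\rho(\lambda)+(1-\omega)\log(1-\rho(\lambda))\big].
\end{align*}

Let $p_l$ be the probability that an output bit equals one when the outer
codeword has weight $l$. If the $j$ positions were drawn with replacement,
this probability would be $\rho(l/h)$. For $h>d^2$, such draws are distinct
with probability at least $c=1-d^2/h>0$. Hence $c\,p_l\le\rho(l/h)$ and
$c(1-p_l)\le1-\rho(l/h)$. For $0\le w\le n$, the expected number of nonzero
outer codewords with output weight $w$ is therefore
\begin{multline}\label{eq:raptor}
\binom nw2^{-(1-\ro)h}\sum_{l=1}^h\binom hl p_l^w(1-p_l)^{n-w}\\
\le h\,c^{-n}\,2^{nG(w/n)}
\end{multline}
where the term $l=h$ is covered by letting $\lambda\to1^-$. Thus
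\eqref{eq:hyp} holds with $K=hc^{-n}=O(n)$, and Theorem~\ref{thm:exp} gives
$\PB(\epsilon)=O(n^3\,2^{-nE_G(\epsilon)})$.

If $\limsup_{\omega\to0^+}G(\omega)<0$, then both parts of
Theorem~\ref{thm:thr} apply. Indeed, $G$ is a supremum of continuous
functions, so $G(0)<0$ as well. By \eqref{eq:raptor} with $w=0$, the inner
encoder is then injective on the outer code with probability tending to one,
in which case $\dim\mathsf C\ge rn$.

\section{Conclusions}\label{sec:conc}

The error exponent bound of \cite{PL19} has been proved by thinning the
erased set, applying a union bound, and changing the erasure probability.
The argument works at every block length and needs only the upper bound
\eqref{eq:hyp} on the AWE. When the factor $K$ is subexponential and $G$ has
a negative upper limit at zero, the bound on the ML decoding threshold
follows by monotonicity.

\end{document}
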